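# Evaluating long treatment sequences with low-order interactions: the minimax sample size under homogeneous effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to compare two sequences of $T$ binary treatments when at most $k$ treatments interact at a time. We assume bounded outcomes, sequential selection on observables, propensity scores in $[\epsilon,1-\epsilon]$ with $\epsilon\le 1/4$, and mean effects that do not vary with the observed history. Assignment may otherwise depend on the past in any way. For known propensity scores, fixed accuracy, large $T$, and sequences that differ in the first period, the logarithm of the worst-case sample size is of order
$$k\sqrt{T\log(1/\epsilon)}$$
whenever $k\ge2$ is bounded by a power of $\log T$. The upper bound holds for every $k$. It is attained by a cross-fitted estimator that weights by the propensity scores of only $k$ blocks of periods and whose error is of second order in the nuisance estimates. The lower bound holds even without covariates. The proofs yield a Remez-type inequality for polynomials of sequentially assigned binary variables, whose exponent is of the right order for the same values of $k$.

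## 1 Introduction

Programs are evaluated as sequences largely because they interact. Vocational training may pay off only after basic education, and early investments in children may raise the return to later ones (Cunha and Heckman, 2007). Bodory, Huber and Lafférs (2022) develop a double machine learning (DML) estimator that leaves such interactions unrestricted. Its score divides by the product of the propensity scores of all periods.

In their Job Corps application, this product is an obstacle with only two periods. Several comparisons are abandoned for lack of observations or common support. In one of the remaining comparisons, a trimming threshold of 0.03 removes half of the sample. With $T$ periods and propensity scores bounded below by $\epsilon$, a sequence may have probability $\epsilon^T$, so an unrestricted analysis can require a sample of order $\exp\{T\log(1/\epsilon)\}$.

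A natural remedy is to retain interactions among at most $k$ treatments. If treatments were independent coin flips, a sample polynomial in $T^k$ would then suffice. Actual assignments react to earlier ones, however, and this can make interaction terms nearly collinear even when common support holds in every period. How much does the restriction achieve in that case?

This paper answers the question for binary treatments, bounded outcomes, and mean effects that are not modified by the observed history. Under sequential conditional independence and known propensity scores, the worst-case sample size is
$$\exp\Big\{\Theta\Big(k\sqrt{T\log(1/\epsilon)}\Big)\Big\}.$$
This holds for $\epsilon\le1/4$, large $T$, sequences differing in the first period, and all $k\ge2$ up to any fixed power of $\log T$. Interactions of any fixed order can thus be learned with a sample that is subexponential in $T$, however assignment reacts to the past. Yet no polynomial sample suffices in the worst case, and the exponent grows in proportion to the order.

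The upper bound rests on a deterministic fact. Any nonconstant effect function of order $k$ can be detected by setting the treatments in $k$ adaptively chosen blocks of about $\sqrt T$ periods, whatever happens in the other periods. Only those blocks need to be reweighted. For the lower bound, we construct an assignment rule that keeps many polynomial factors close to zero at once. Each factor recovers from disturbances unless they occur at distances specific to that factor.

Our framework goes back to Robins (1986); see also Lechner and Miquel (2010). Our restriction on effects gives a structural nested mean model in the sense of Robins (1994). The closest statistical work is Lewis and Syrgkanis (2021), who combine such models with the DML approach of Chernozhukov et al. (2018). Their finite-sample bounds are polynomial in the horizon when the dependence between treatments is weak, and exponential otherwise. Our bound requires no such condition. Agarwal et al. (2026) use an additive factor structure and donor units whose initial treatments are not adaptive. Kramer, Kennedy and Opper (2026) give minimax bounds for high-dimensional treatments assigned at one time.

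Other approaches to long horizons use Markov or mixing assumptions (Kallus and Uehara, 2022; Hu and Wager, 2023), or consider infinitesimal policy changes (Lai and Wager, 2026). Exponential lower bounds are known for linear value functions (Wang, Foster and Kakade, 2021) and for partially observed processes with history-dependent assignment (Jajoo, 2026; Luo et al., 2026).

A treatment process with common support in every period is a source in the sense of Santha and Vazirani (1986). Anti-concentration results for polynomials under log-concavity or independence (Carbery and Wright, 2001; Meka, Nguyen and Vu, 2016) do not cover such sources. Our proofs borrow from several other areas. The upper bound uses an inequality of Klimek (1995) and is modeled on the monotone frequency functions of unique continuation (Garofalo and Lin, 1986). The lower bound uses successive error correction as in Schalkwijk and Kailath (1966), vector representations related to Kashin's (Lyubarskii and Vershynin, 2010), and hierarchical repair in the spirit of Gács (1986).

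Section 2 gives the assumptions and the identifying moments. Section 3 presents the estimator and its error bound, and Section 4 the lower bound. Section 5 concludes. Proofs are in the Appendix.

## 2 Dynamic treatment effects with interactions and identification

Let $D_t\in\{0,1\}$ be the treatment in period $t=1,\dots,T$, and let $X_{t-1}$ be the covariates measured just before it. Their dimension is unrestricted. The history and the propensity score are
$$H_t=(X_0,D_1,\dots,D_{t-1},X_{t-1}),\qquad p_t=\Pr(D_t=1\mid H_t).$$
A sequence $\underline d\in\{0,1\}^T$ has potential outcome $Y(\underline d)\in[0,1]$. We observe $n$ independent copies of $(H_T,D_T,Y)$, where $Y=Y(\underline D)$. The parameter of interest is
$$\Delta(\underline d,\underline d^*)=f_0(\underline d)-f_0(\underline d^*),\qquad f_0(\underline d)=E[Y(\underline d)-Y(\underline 0)].$$

The first two assumptions are $T$-period versions of those in Bodory, Huber and Lafférs (2022).

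**Assumption 1 (sequential conditional independence):** $Y(\underline d)\perp D_t\mid H_t$ for all $\underline d$ and $t$.

**Assumption 2 (common support):** $\epsilon\le p_t\le1-\epsilon$ for all $t$, where $0<\epsilon\le1/4$.

We write $\kappa=\log(1/\epsilon)$. The third assumption allows the level of the outcome to depend on the covariates in any way, but not the mean effects. It is a substantive restriction, which those authors do not need.

**Assumption 3 (homogeneous effects):** $E[Y(\underline d)-Y(\underline 0)\mid H_T,D_T]=f_0(\underline d)$ for all $\underline d$.

The fourth limits the order of interactions. Interacting periods may be arbitrarily far apart, and no sparsity is imposed.

**Assumption 4 (interactions of order $k$):** $f_0$ belongs to the space $\mathcal F_k$ of functions
$$f(\underline d)=\sum_{1\le|S|\le k}\beta_S\prod_{t\in S}d_t .$$

We give $\mathcal F_k$ the norm $\operatorname{osc}(f)=\max f-\min f$. Its dimension is at most $T^k$, and $\operatorname{osc}(f_0)\le1$. Let $\nu_t=E[Y(\underline 0)\mid H_t]$. Assumptions 1 and 3 imply
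$$E[Y-f_0(\underline D)\mid H_t,D_t]=\nu_t. \tag{1}$$

Split the periods into $N$ consecutive blocks of length at most $m$. A *plan* goes through the blocks in order. Before each block, and using only the earlier treatments, it takes one of three actions:

- It leaves the block free.
- It prescribes the treatments in the block.
- It stops and names two assignments $x^+$ and $x^-$ for the block.

**Lemma 1.** *Let $\Lambda=8000^{-kN}$. For every nonzero $h\in\mathcal F_k$ there is a plan with the following property. Whatever the treatments in the free blocks, it stops after prescribing at most $k-1$ blocks, and*
$$h(\underline d^+)-h(\underline d^-)\ge\Lambda\operatorname{osc}(h)$$
*for all sequences $\underline d^\pm$ that agree with the realized treatments before the stopping block and equal $x^\pm$ on it.*

The proof is in Appendix A.1. The two sequences may differ arbitrarily after the stopping block. This is why no condition on the dependence between treatments is needed.

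We turn the plan into weights. If period $t$ lies in a prescribed block or in the stopping block, let $a_t^\pm$ be the value named for it and put
$$w_t^\pm=\frac{I\{D_t=a_t^\pm\}}{\Pr(D_t=a_t^\pm\mid H_t)}.$$
In all other periods put $w_t^\pm=1$. Define
$$W^\pm_{h,t}=\prod_{s\le t}w_s^\pm,\qquad W_{h,t}=W^+_{h,t}-W^-_{h,t},\qquad W_{h,0}=0.$$
Both products remain zero once a prescription has been violated. Each contains at most $km$ propensity scores, so all these weights are bounded in absolute value by $\Gamma=\epsilon^{-km}$.

Since $E[w_t^\pm\mid H_t]=1$, we have $E[W_{h,T}^\pm]=1$ and
$$E[W_{h,T}\{Y-f_0(\underline D)\}]=0,\qquad E[W_{h,T}\,h(\underline D)]\ge\Lambda\operatorname{osc}(h). \tag{2}$$
For the equality, apply (1) to each increment $W_{h,t}-W_{h,t-1}$. For the inequality, condition on the history at the start of the stopping block. The weight accumulated until then is common to both products and has mean one. The two remaining weights each have conditional mean one and are supported on $x^+$ and $x^-$, so Lemma 1 applies. Taking $h=f_0-f$ in (2) shows that the moments exclude every $f\ne f_0$.

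## 3 Estimation with cross-fitting

Set $m=\lceil\sqrt{T/\kappa}\,\rceil$ and $N=\lceil T/m\rceil$. Let $\mathcal N$ be a $\Lambda/2$-net of the unit sphere of $\mathcal F_k$. By the usual volume bound, we can take $|\mathcal N|\le(5/\Lambda)^{T^k}$. We assume that $n$ is even.

**Algorithm 1: Estimation of $\Delta(\underline d,\underline d^*)$**

1. Divide the sample into two folds of equal size.
2. For each fold, use the other one to learn functions $\hat p_t(H_t)\in[\epsilon,1-\epsilon]$ and $\hat\nu_t(H_t)\in[0,1]$. Compute the weights $\hat W_{h,t}$ with $\hat p_t$ in place of $p_t$.
3. For $h\in\mathcal N$ and $f\in\mathcal F_k$, let $\hat\Psi_h(f)$ be the full-sample average of the score
$$\hat W_{h,T}\{Y-f(\underline D)\}-\sum_{t=1}^T(\hat W_{h,t}-\hat W_{h,t-1})\,\hat\nu_t(H_t).$$
4. Let $\hat f$ minimize $\max_{h\in\mathcal N}|\hat\Psi_h(f)|$ subject to $\operatorname{osc}(f)\le1$. Report $\hat\Delta(\underline d,\underline d^*)=\hat f(\underline d)-\hat f(\underline d^*)$.

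Any learners may be used in step 2, with the same procedure on both folds. By (1), one can obtain $\hat\nu_t$ by regressing $Y-\tilde f(\underline D)$ on $H_t$, where $\tilde f$ is a preliminary estimate from the training fold. With $\|\cdot\|_2$ denoting the $L_2$ norm over a new observation, the quality of the learners enters through
$$r_n=E\sum_{t=1}^T\|\hat p_t-p_t\|_2\big(\|\hat p_t-p_t\|_2+\|\hat\nu_t-\nu_t\|_2\big).$$

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–4 and for all $k\ge1$ and $T\ge\kappa$, Algorithm 1 satisfies*
$$E\max_{\underline d,\underline d^*}\big|\hat\Delta(\underline d,\underline d^*)-\Delta(\underline d,\underline d^*)\big|\le e^{Ck\sqrt{T\kappa}}\,\big(n^{-1/2}+r_n\big).$$

The proof is in Appendix A.2. With known propensity scores, $r_n=0$ for any choice of $\hat\nu_t$. With estimated ones, nuisance rates of $n^{-1/4}$ preserve the rate $n^{-1/2}$. Since all pairs of sequences are covered at once, the bound also applies to the expected loss from choosing the sequence that maximizes $\hat f$.

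## 4 Evaluation of the required sample size

The next result limits how far any estimator can improve on Theorem 1. The integer $L$ trades the size of the constant against the admissible range of $k$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$ and $L\ge1$ be integers, let $\epsilon\le1/4$, and suppose that*
$$T\ge\kappa\exp(CLk^{1/L}).$$
*For any $\underline d,\underline d^*$ with $d_1\ne d_1^*$, there are two laws satisfying Assumptions 1–4 under which $\Delta(\underline d,\underline d^*)$ equals $1/2$ and $-1/2$, respectively. They have binary outcomes, no covariates, and the same propensity scores. If*
$$n\le\exp\big(c\,48^{-L}\,k\sqrt{T\kappa}\big),$$
*then every estimator has expected absolute error at least $1/4$ under one of them.*

The proof is in Appendix A.3. Under Assumption 3, the effect is the same in every subgroup defined by $X_0$ or $D_1$. Both theorems therefore also apply to the weighted effects for such subgroups.

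Fix $\delta\in(0,1/4)$ and two sequences with $d_1\neq d_1^*$. Let $n^*$ be the smallest $n$ with the following property: whatever the covariate spaces and propensity score functions, some estimator that knows them has expected absolute error at most $\delta$ under every law satisfying Assumptions 1–4.

**Corollary 1.** *Fix $\epsilon\le1/4$.*

*(a) For every $A>0$ there are $c_A,C>0$ such that, for all sufficiently large $T$ and all $2\le k\le(\log T)^A$,*
$$c_A\,k\sqrt{T\log(1/\epsilon)}\le\log n^*\le C\,k\sqrt{T\log(1/\epsilon)}.$$
*Here $C$ is absolute and $c_A$ depends only on $A$.*

*(b) If $k\to\infty$ and $k=T^{o(1)}$, then $\log n^*=k^{1+o(1)}\sqrt T$.*

*Proof.* Theorem 1 gives the upper bounds. For (a), apply Theorem 2 with $L=\lceil A\rceil+1$. For (b), take $L=\lceil\log k/\log u\rceil$, where $u\to\infty$ slowly enough that $u\log k=o(\log T)$. Then $Lk^{1/L}=o(\log T)$ and $48^L=k^{o(1)}$. $\square$

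The underlying inequality does not involve causal inference.

**Corollary 2.** *Let $T\ge\kappa$ and let $\underline D$ satisfy Assumption 2. Every real polynomial $h$ of degree at most $k$ satisfies*
$$E|h(\underline D)|\ge e^{-Ck\sqrt{T\kappa}}\max_{\underline d\in\{0,1\}^T}|h(\underline d)|$$
*with an absolute constant $C$. In the range of Corollary 1(a), the order of the exponent cannot be improved.*

*Proof.* Applying the inequality in (2) to $h-h(\underline 0)$ gives $\Lambda\operatorname{osc}(h)\le\Gamma E|h(\underline D)|$. Combine this with $\max|h|\le E|h(\underline D)|+\operatorname{osc}(h)$. Sharpness is (A.8) below. $\square$

## 5 Conclusion

Under homogeneous effects, limiting interactions to order $k$ reduces the logarithm of the worst-case sample size from order $T\log(1/\epsilon)$ to at most order $k\sqrt{T\log(1/\epsilon)}$. This order is exact for large $T$ and all $k\ge2$ up to a power of $\log T$.

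The results describe the information in the data. The constants are large, and Algorithm 1 is not designed for fast computation. The exact order remains open when $k$ grows faster than every power of $\log T$. When $k$ is a power of $T$, the two bounds can differ by a power of $k$.

## References

Agarwal, A., S. Han, D. Saha, V. Syrgkanis and H. Yoon (2026): "Synthetic blips: generalizing synthetic controls for dynamic treatment effects," arXiv:2210.11003.

Alon, N., L. Babai and A. Itai (1986): "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, 7.

Berend, D., and A. Kontorovich (2013): "On the concentration of the missing mass," *Electronic Communications in Probability*, 18.

Bodory, H., M. Huber and L. Lafférs (2022): "Evaluating (weighted) dynamic treatment effects by double machine learning," *Econometrics Journal*, 25; arXiv:2012.00370.

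Carbery, A., and J. Wright (2001): "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21.

Cunha, F., and J. Heckman (2007): "The technology of skill formation," *American Economic Review*, 97.

Gács, P. (1986): "Reliable computation with cellular automata," *Journal of Computer and System Sciences*, 32.

Garofalo, N., and F.-H. Lin (1986): "Monotonicity properties of variational integrals, $A_p$ weights and unique continuation," *Indiana University Mathematics Journal*, 35.

Hu, Y., and S. Wager (2023): "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," *Annals of Statistics*, 51.

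Jajoo, P. (2026): "Exponential hardness of off-policy evaluation under history-dependent logging," arXiv:2609.19135.

Kallus, N., and M. Uehara (2022): "Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning," *Operations Research*, 70.

Kearns, M., and L. Saul (1998): "Large deviation methods for approximate probabilistic inference," *Proceedings of UAI*.

Klimek, M. (1995): "Metrics associated with extremal plurisubharmonic functions," *Proceedings of the American Mathematical Society*, 123.

Kramer, P., E. H. Kennedy and I. M. Opper (2026): "Causal inference with high-dimensional treatments," arXiv:2602.21423.

Lai, I., and S. Wager (2026): "Estimating dynamic infinitesimal policy effects under sequential unconfoundedness," arXiv:2604.05639.

Lechner, M., and R. Miquel (2010): "Identification of the effects of dynamic treatments by sequential conditional independence assumptions," *Empirical Economics*, 39.

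Lewis, G., and V. Syrgkanis (2021): "Double/debiased machine learning for dynamic treatment effects via g-estimation," arXiv:2002.07285.

Luo, Y., P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu and C. Chen (2026): "Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging," arXiv:2610.05063.

Lyubarskii, Y., and R. Vershynin (2010): "Uncertainty principles and vector quantization," *IEEE Transactions on Information Theory*, 56.

Meka, R., O. Nguyen and V. Vu (2016): "Anti-concentration for polynomials of independent random variables," *Theory of Computing*, 12.

Robins, J. M. (1986): "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, 7.

Robins, J. M. (1994): "Correcting for non-compliance in randomized trials using structural nested mean models," *Communications in Statistics: Theory and Methods*, 23.

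Santha, M., and U. Vazirani (1986): "Generating quasi-random sequences from semi-random sources," *Journal of Computer and System Sciences*, 33.

Schalkwijk, J., and T. Kailath (1966): "A coding scheme for additive noise channels with feedback, I," *IEEE Transactions on Information Theory*, 12.

Wang, R., D. P. Foster and S. M. Kakade (2021): "What are the statistical limits of offline RL with linear function approximation?" *Proceedings of ICLR*.

# Appendices

## A Proofs

Throughout, we recode treatments as $x_t=2d_t-1\in\{-1,1\}$, which preserves degrees. Reducing a polynomial to multilinear form on this cube does not increase its degree.

### A.1 Proof of Lemma 1

**A classical inequality.** If $P$ is a multilinear polynomial of degree at most $s$ with complex coefficients, then
$$\sup_{|z_t|\le1}|P(z)|\le(1+\sqrt2)^s\max_{x_t=\pm1}|P(x)| \tag{A.1}$$
(Klimek, 1995). We recall the proof. Put $c_t=\operatorname{Re}z_t/\sqrt2+i\operatorname{Im}z_t$, so that $|c_t|\le1$. The function
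$$\zeta\mapsto\zeta^{-s}P\big((c\zeta+\bar c/\zeta)/2\big)$$
is bounded and holomorphic on $|\zeta|\ge1$. On the unit circle, the argument of $P$ lies in the real cube, where $|P|$ is largest at a vertex. At $\zeta=1+\sqrt2$ the argument equals $z$. The maximum principle gives (A.1).

**The dominant degree.** Let $K=2000$. For a multilinear polynomial $g$ in the variables of blocks $b,\dots,N$, let $\|g\|_b$ be the supremum of $|g(z)|$ over complex $z$ with $|z_t|\le K^{b'-b}$ for $t$ in block $b'$. Write $g_i$ for the homogeneous part of degree $i$, and set
$$\Phi_b(g)=\max_{i\ge1}12^i\|g_i\|_b.$$
On the real cube, $g$ differs from its constant term by at most $\Phi_b(g)/11$.

Let $g$ be real, with $\Phi=\Phi_b(g)>0$, and let $j$ be the largest maximizing degree. For an assignment $x$ of block $b$, let $g^x=g(x,\cdot)$ and $\Phi^x=\Phi_{b+1}(g^x)$. If $\Phi^x>0$, let $j^x$ be its largest maximizing degree. We claim that at least one of the following holds.

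1. For every $x$, $\Phi^x\ge K^{-j}\Phi/4$ and $j^x\le j$.
2. For some $x$, $\Phi^x>2K^{-j}\Phi$ and $j^x<j$.
3. For some $x^+,x^-$, we have $g(x^+,u)-g(x^-,u')\ge K^{-j}\Phi$ for all assignments $u,u'$ of the later blocks.

Let $g_{s,i}$ be the part of $g$ of degree $s$ in block $b$ and degree $i$ in the later blocks. Cauchy's estimate, applied to a common rotation of the variables in block $b$, gives
$$\|g_{s,i}\|_b\le\|g_{s+i}\|_b\le12^{-s-i}\Phi\qquad(s+i\ge1).$$
Moreover, $(g^x)_i=\sum_s g_{s,i}(x,\cdot)$ and $\|(g^x)_i\|_{b+1}=K^{-i}\|(g^x)_i\|_b$. Hence
$$12^i\|(g^x)_i\|_{b+1}\le2K^{-i}\Phi\qquad\text{for all }x\text{ and all }i\ge1. \tag{A.2}$$
By (A.2), the assertions about $j^x$ in alternatives 1 and 2 follow from those about $\Phi^x$.

Put $\alpha=\|g_j\|_b=12^{-j}\Phi$. By the triangle inequality, there is an $s\in\{0,\dots,j\}$ with $\|g_{s,j-s}\|_b\ge2^{-s-1}\alpha$.

If $s=0$, then every $x$ satisfies $\|(g^x)_j\|_b\ge\alpha/2-\alpha/11\ge\alpha/4$. This gives alternative 1.

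Now let $s\ge1$. Fix a value $z$ of the later variables at which the norm of $g_{s,j-s}$ is attained, and consider
$$P(x)=\sum_{s'\ge1}g_{s',j-s}(x,z).$$
By Cauchy's estimate, the sum of the terms with $s'\le2s$ has supremum at least $2^{-s-1}\alpha$ on the unit polydisc. Since $(1+\sqrt2)^2<6$, inequality (A.1) shows that its maximum modulus on the cube is at least $12^{-s}\alpha/2$. The terms with $s'>2s$ contribute at most $12^{-s}\alpha/11$. Thus $\max_x|P(x)|\ge12^{-s}\alpha/3$.

Since $P$ averages to zero over the cube, there are $x^+,x^-$ with
$$\|(g^{x^+})_{j-s}-(g^{x^-})_{j-s}\|_b\ge|P(x^+)-P(x^-)|\ge12^{-s}\alpha/3. \tag{A.3}$$

If $s<j$, one of these two assignments satisfies
$$\Phi^x\ge(12/K)^{j-s}\,12^{-s}\alpha/6=\tfrac16(K/144)^sK^{-j}\Phi>2K^{-j}\Phi .$$
This gives alternative 2.

If $s=j$, then (A.3) says that the constant terms of $g^{x^+}$ and $g^{x^-}$ differ by at least $144^{-j}\Phi/3\ge4K^{-j}\Phi$. Label them so that $x^+$ has the larger constant. If alternative 2 fails, each of $g^{x^\pm}$ stays within $2K^{-j}\Phi/11$ of its constant term on the cube. This gives alternative 3 and proves the claim.

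**The plan.** Start with $g=h$, for which $\Phi_1(h)\ge\operatorname{osc}(h)$. At each block, use the first alternative that holds. Leave the block free under 1, prescribe $x$ under 2, and stop under 3. Unless the plan stops, substitute the block's treatments into $g$.

Before stopping, each block multiplies $\Phi$ by at least $K^{-k}/4\ge8000^{-k}$. At the last block $\Phi^x=0$, so only alternative 3 is possible there, and the plan must stop. The degree $j\in\{1,\dots,k\}$ never increases and falls at each prescription, so there are at most $k-1$ prescriptions. The difference at stopping is at least $8000^{-kN}\operatorname{osc}(h)$. $\square$

### A.2 Proof of Theorem 1

Since $T\ge\kappa\ge1$, both $m\kappa$ and $N$ are at most $2\sqrt{T\kappa}$. Hence $\Gamma$, $1/\Lambda$, $1/\epsilon$, $T^k$ and $\log|\mathcal N|$ are all bounded by $e^{C'k\sqrt{T\kappa}}$ for an absolute constant $C'$.

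Let $\Psi_h(f)$ be the expectation of the score with the fitted nuisance functions held fixed, averaged over the two folds. Let $e_1$ and $e_2$ be the fold averages of
$$\sum_t\|\hat p_t-p_t\|_2\qquad\text{and}\qquad\sum_t\|\hat p_t-p_t\|_2\|\hat\nu_t-\nu_t\|_2 .$$
Then $Ee_1^2\le Tr_n$ and $Ee_2\le r_n$.

**Sampling error.** Define
$$\xi=\max_{h\in\mathcal N}\ \sup_{\operatorname{osc}(f)\le1}|\hat\Psi_h(f)-\Psi_h(f)|.$$
Each such $f$ is bounded by one. It is therefore a combination of at most $T^k+1$ monomials in the $x_t$, with coefficients bounded by one. So the score is a combination of at most $T^k+2$ variables that do not depend on $f$, each bounded by $(2T+1)\Gamma$. Hoeffding's maximal inequality, applied on each fold conditionally on the other, gives
$$E\xi\le(T^k+2)(2T+1)\Gamma\sqrt{\frac{4\log\{2(T^k+2)|\mathcal N|\}}{n}} .$$

**Bias at the true function.** By (1), the expected score at $f_0$ is
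$$\sum_tE[(\hat W_{h,t}-\hat W_{h,t-1})(\nu_t-\hat\nu_t)].$$
The definition of the weights gives
$$\big|E[\hat W_{h,t}-\hat W_{h,t-1}\mid H_t]\big|\le2\Gamma|\hat p_t-p_t|/\epsilon .$$
By the Cauchy–Schwarz inequality, $|\Psi_h(f_0)|\le2\Gamma e_2/\epsilon$.

**Separation.** Let $\omega=\operatorname{osc}(\hat f-f_0)\le2$, and suppose that $\omega>0$. Choose $h\in\mathcal N$ within $\Lambda/2$ of $(f_0-\hat f)/\omega$. Because $W_{h,T}^\pm$ are nonnegative with mean one, $|E[W_{h,T}\,u(\underline D)]|\le\operatorname{osc}(u)$ for every function $u$. Holding $\hat f$ and $h$ fixed, (2) therefore gives
$$E[W_{h,T}(f_0-\hat f)(\underline D)]\ge\Lambda\omega/2 .$$
Replacing one propensity score at a time shows that $|\hat W_{h,T}-W_{h,T}|\le2\Gamma\epsilon^{-1}\sum_t|\hat p_t-p_t|$. Consequently,
$$\Psi_h(\hat f)-\Psi_h(f_0)\ge(\Lambda/2-2\Gamma e_1/\epsilon)\,\omega .$$

**Conclusion.** The minimizing property of $\hat f$ gives $|\Psi_h(\hat f)|\le2\xi+2\Gamma e_2/\epsilon$. If $e_1\le\epsilon\Lambda/(8\Gamma)$, it follows that $\Lambda\omega/4\le2\xi+4\Gamma e_2/\epsilon$. Otherwise we use $\omega\le2$. In both cases,
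$$\omega\le\frac{8\xi+16\Gamma e_2/\epsilon}{\Lambda}+2\Big(\frac{8\Gamma e_1}{\epsilon\Lambda}\Big)^2 .$$
The maximal error in the theorem equals $\omega$, so taking expectations completes the proof. $\square$

### A.3 Proof of Theorem 2

We construct an assignment rule and a polynomial that is very small under that rule, relative to its maximum. For vectors, $|\cdot|$ is the Euclidean norm.

**Step 1: Parameters.** If $k-1\ge2^L$, set $\bar L=L$ and $J=\lfloor(k-1)^{1/L}/2\rfloor$. Otherwise set $\bar L=0$ and $J=1$. In both cases,
$$q:=(2J)^{\bar L}\le k-1,\qquad (J/12)^{\bar L}\ge\tfrac12\,48^{-L}k. \tag{A.4}$$
Put $a_j=q\,100^j$ and $R=\sqrt{T\kappa}$.

There is a list of $\ell_0\le(2q)^4$ vectors in $\{-1,1\}^q$ such that the coordinates of a uniformly drawn member have mean zero and are four-wise independent (see Alon, Babai and Itai, 1986). For instance, take a field of characteristic two with between $q$ and $2q$ elements. Evaluate each polynomial of degree at most three at $q$ distinct points, and keep one bit of each value.

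Let $\ell$ be the largest multiple of $\ell_0$ not exceeding $\sqrt{T/\kappa}$. Let $N$ now denote the largest multiple of $a_{J\bar L+1}$ not exceeding $R/2$. The numbers $q$, $\ell_0$ and $a_{J\bar L+1}$ are at most $\exp(C'Lk^{1/L})$ for an absolute constant $C'$. If $C$ in the theorem is large enough, then
$$\ell\ge1024q,\qquad \ell\kappa\ge R/2,\qquad N\ge R/4,\qquad N5^qe^{-\ell\kappa/2^{15}}\le e^{-R/2^{17}}. \tag{A.5}$$

Periods $2,\dots,N\ell+1$ form $N$ blocks of length $\ell$. All other treatments are independent fair coins. Repeat the list to obtain $v_1,\dots,v_\ell$, and summarize the treatments $x$ of a block by
$$V(x)=\frac1\ell\sum_{t=1}^{\ell}x_tv_t\in[-1,1]^q .$$
Write $V_b$ for the summary of block $b$. It is zero when all treatments in the block equal one.

**Step 2: Assignment within a block.** Before block $b$, the rule will choose a target $y_b$ with $|y_b|\le1/4$, as a function of earlier treatments. We say that the block *fails* if $|V_b-y_b|>1/16$. We now arrange that failure is unlikely.

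For a unit vector $u$ and a uniform index $t$, the variable $\langle v_t,u\rangle$ has second moment one and fourth moment at most three. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. This mean is the support function of the convex set $V([-1,1]^\ell)$, which therefore contains the ball of radius $1/2$. In particular, it contains $y_b/(1-2\epsilon)$.

Rounding a preimage to independent signs with the same means gives a mean squared error of at most $q/\ell$. Hence some $x^*\in\{-1,1\}^\ell$ satisfies
$$|V(x^*)-y_b/(1-2\epsilon)|\le1/32 .$$
The rule assigns $x^*$ after reversing each entry independently with probability $\epsilon$. Assumption 2 then holds, and $|EV_b-y_b|\le1/32$ given the past.

The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that a Bernoulli$(\epsilon)$ variable $B$ satisfies
$$Ee^{s(B-\epsilon)}\le\exp\Big\{\frac{(1-2\epsilon)s^2}{4\log\{(1-\epsilon)/\epsilon\}}\Big\}\qquad(s\in\mathbb R).$$
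For $\epsilon\le1/4$, the right side is at most $e^{s^2/(2\kappa)}$. The variable $\langle V_b-EV_b,u\rangle$ is a linear combination of independent centered Bernoulli variables, with squared coefficients summing to $4/\ell$. It thus exceeds $1/64$ with probability at most $e^{-\ell\kappa/2^{15}}$. A $1/2$-net of the unit sphere with at most $5^q$ points gives
$$\Pr(\text{block }b\text{ fails}\mid\text{past})\le5^qe^{-\ell\kappa/2^{15}}. \tag{A.6}$$

**Step 3: Self-repairing polynomials.** A *type* of depth $l\in\{0,\dots,\bar L\}$ is a tuple $\mathbf j=(j_1,\dots,j_l)$ with $(i-1)J<j_i\le iJ$. We put $j_0=0$. An *epoch of scale $j$* is an interval of blocks of the form $(2ra_j,(2r+1)a_j]$, with $r$ a nonnegative integer. Consecutive epochs are separated by $a_j$ blocks.

Define sets of blocks $\mathcal B_{\mathbf j}$ recursively. Let $\mathcal B_\emptyset$ be the set of failed blocks. The set $\mathcal B_{(\mathbf j,j)}$ consists of the last blocks of those epochs of scale $j$ that meet $\mathcal B_{\mathbf j}$ and for which at least one of the two preceding epochs also meets $\mathcal B_{\mathbf j}$. Whether a block belongs to any of these sets is known when that block ends.

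A nonempty interval $I=(u,u']\subset(0,N]$ is *admissible* for $\mathbf j$ if $u$ and $u'$ are multiples of $a_{j_l+1}$. Put
$$\rho_\emptyset=\frac1{16\sqrt q},\qquad \rho_{\mathbf j}=2^{-a_{j_l}/12^{l-1}}\ \ (l\ge1),\qquad \eta_l(I)=2^{-|I|/12^l}.$$
Every admissible interval satisfies
$$\eta_l(I)^{1/6}\le\rho_{\mathbf j}/16. \tag{A.7}$$
For $l=0$, this follows from $|I|\ge100q$. For $l\ge1$, it follows from $|I|\ge100a_{j_l}$, $a_{j_l}\ge12^l$ and $100/6-12>4$.

*Claim.* Given a type $\mathbf j$ of depth $l$, an admissible interval $I$, and $2^l$ of the $q$ coordinates, there is a polynomial $G$ in those coordinates of $(V_b)_{b\in I}$ with the following properties. We call it a *register*.

- Its degree is at most $2^l$, it satisfies $|G|\le1$, and it vanishes when all $V_b$ vanish.
- It can be steered to any value $\tau$ with $|\tau|\le\rho_{\mathbf j}$ that is known at the start of $I$. That is, the targets in its coordinates can be chosen so that $|G-\tau|\le\eta_l(I)$ whenever $I\cap\mathcal B_{\mathbf j}=\emptyset$.
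- Registers that never use the same coordinate in the same block can be steered simultaneously, with $|y_b|\le1/4$ on every path.

*Depth zero.* For $I=(u,u']$, let $G=\sum_{r=1}^{|I|}2^{-r}V_{u+r}$, using the given coordinate only. Define its scaled error by
$$\sigma_0=-\tau,\qquad \sigma_r=2\sigma_{r-1}+V_{u+r}.$$
Then $G-\tau=2^{-|I|}\sigma_{|I|}$. Choose the target $-2\sigma_{r-1}$ in block $u+r$, so that $\sigma_r$ is a coordinate of $V_{u+r}-y_{u+r}$. When a block fails, all running registers of depth zero are abandoned. Abandoned registers and unused coordinates receive target zero.

At the start of any block, the errors of the continuing registers are coordinates of $V-y$ from the preceding block, which did not fail. They therefore have joint norm at most $1/16$. Newly started registers contribute at most $\sqrt q\,\rho_\emptyset=1/16$. Hence $|y_b|\le1/4$. If $I$ contains no failure, then $|G-\tau|\le2^{-|I|}$.

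*From type $\mathbf j$ of depth $l$ to type $(\mathbf j,j)$.* Number the epochs of scale $j$ in $I$ as $r=1,\dots,\bar r$, where $\bar r=|I|/(2a_j)$. Each is admissible for $\mathbf j$. Call an epoch *hit* if it meets $\mathcal B_{\mathbf j}$.

Split the coordinates into two halves, and place two registers $M_r$ and $A_r$ of type $\mathbf j$ on epoch $r$. If the epoch is not hit, both end within $\lambda^6$ of their intended values, where
$$\lambda=2^{-a_j/(6\cdot12^l)}\le\rho_{\mathbf j}/16$$
by (A.7). Set $M_0=\lambda^4$ and
$$G=\sum_{r=1}^{\bar r}\lambda^rM_{r-1}A_r .$$
The first property is immediate. The third is inherited, because all steering is ultimately done by registers of depth zero.

For the second property, let $|\tau|\le\rho_{(\mathbf j,j)}=\lambda^6$ and define
$$\sigma_0=-\tau,\qquad\sigma_r=\sigma_{r-1}/\lambda+M_{r-1}A_r,$$
so that $G-\tau=\lambda^{\bar r}\sigma_{\bar r}$. The steering in epoch $r$ is as follows.

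- If $r>1$ and epoch $r-1$ was hit, steer $(M_r,A_r)$ to $(\lambda,0)$.
- Otherwise steer $M_r$ to $\lambda^4$ and $A_r$ to $-\sigma_{r-1}/(\lambda M_{r-1})$. Replace the latter value by zero if it is undefined or exceeds $\rho_{\mathbf j}$ in absolute value.

Call $r$ *regular* if $|\sigma_r|\le\lambda^6$, $|M_r-\lambda^4|\le\lambda^6$, and either $r=0$ or epoch $r$ is not hit. Then $0$ is regular. Suppose that $I\cap\mathcal B_{(\mathbf j,j)}=\emptyset$ and that $r-1$ is regular.

If epoch $r$ is not hit, the value intended for $A_r$ has modulus at most $2\lambda\le\rho_{\mathbf j}$. Hence $|\sigma_r|\le|M_{r-1}|\lambda^6\le\lambda^6$, and $r$ is regular.

If epoch $r$ is hit, then epochs $r+1$ and $r+2$ are not, insofar as they lie in $I$. We obtain in turn
$$|\sigma_r|\le\lambda^5+\lambda^4+\lambda^6\le2\lambda^4,\qquad |\sigma_{r+1}|\le2\lambda^3+\lambda^6\le3\lambda^3,\qquad M_{r+1}\ge\lambda/2 .$$
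The value intended for $A_{r+2}$ then has modulus at most $6\lambda\le\rho_{\mathbf j}$, so $r+2$ is regular.

Thus $|\sigma_r|\le1$ throughout, and $|G-\tau|\le\lambda^{\bar r}=\eta_{l+1}(I)$. This proves the claim.

**Step 4: Few failures affect few types.** We show that, for each type $\mathbf j$ of depth below $\bar L$,
$$\sum_j|\mathcal B_{(\mathbf j,j)}|\le4|\mathcal B_{\mathbf j}| .$$
Let $\mu(a)=\sum_\gamma\min(\gamma/a,1)$, where $\gamma$ runs over the lengths of the gaps between consecutive elements of $\mathcal B_{\mathbf j}$. Each summand is nonincreasing in $a$, and $0\le\mu(a)\le|\mathcal B_{\mathbf j}|$.

Each element of $\mathcal B_{(\mathbf j,j)}$ gives two elements of $\mathcal B_{\mathbf j}$ whose distance lies between $a_j$ and $5a_j$. The gaps between these two contribute at least $1$ to $\mu(a_j)$ and at most $1/20$ to $\mu(a_{j+1})$. Each gap is used by at most three such pairs, since pairs belonging to epochs three or more apart span disjoint intervals. Therefore
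$$|\mathcal B_{(\mathbf j,j)}|\le4\{\mu(a_j)-\mu(a_{j+1})\},$$
and the sum over $j$ telescopes. Iterating over the depths, at most $4^{\bar L}|\mathcal B_\emptyset|$ of the $J^{\bar L}$ types of depth $\bar L$ have $\mathcal B_{\mathbf j}\ne\emptyset$.

**Step 5: A polynomial that is nearly invisible.** For each type $\mathbf j$ of depth $\bar L$, run a register $G_{\mathbf j}$ on $(0,N]$ with its own $2^{\bar L}$ coordinates, and steer it to $\rho_{\mathbf j}$. This uses exactly $q$ coordinates and completes the definition of the assignment rule. Let
$$P=\prod_{\mathbf j}\big(1-G_{\mathbf j}/\rho_{\mathbf j}\big).$$
This polynomial has degree at most $q\le k-1$ and does not involve the first treatment. It equals one when all treatments equal one, so $\max|P|\ge1$.

Let $w=\lceil(J/4)^{\bar L}/2\rceil$ and $\eta=2^{-N/12^{\bar L}}$. By (A.7), every factor of $P$ has modulus at most $2/\rho_{\mathbf j}\le\eta^{-1/6}$. If fewer than $w$ blocks fail, Steps 3 and 4 show that at least half of the factors have modulus at most $\eta^{5/6}$. In that case,
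$$|P(\underline D)|\le\eta^{J^{\bar L}/3}=2^{-(J/12)^{\bar L}N/3}.$$
By (A.5), (A.6) and a union bound over sets of $w$ blocks, at least $w$ blocks fail with probability at most $e^{-wR/2^{17}}$. Together with (A.4), this gives an absolute constant $c'>0$ such that
$$\frac{E|P(\underline D)|}{\max|P|}\le2\exp\big(-c'48^{-L}kR\big). \tag{A.8}$$

**Step 6: Two laws.** We may exchange the two treatment labels in any of the periods $2,\dots,T$, both in $P$ and in the assignment rule. We can therefore assume that $|P|$ is maximized at $\underline d$. Define
$$F(\underline d')=I\{d_1'=d_1\}\,P(\underline d')/P(\underline d).$$
Then $F$ has degree at most $k$, $|F|\le1$, $F(\underline d)=1$ and $F(\underline d^*)=0$.

Let $U$ be uniform on $[0,1]$ and independent of the treatments. The two laws have potential outcomes
$$Y(\underline d')=I\big\{U\le\tfrac12\pm\tfrac12F(\underline d')\big\}.$$
Both satisfy Assumptions 1–4, and $\Delta(\underline d,\underline d^*)=\pm1/2$.

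The total variation distance between the two laws of one observation is $E|F(\underline D)|$, which is bounded by (A.8). The hypothesis on $T$ makes $48^{-L}R$ larger than any given absolute constant once $C$ is large. With $c=c'/2$, the distance between the two laws of the sample is therefore at most $nE|F(\underline D)|\le1/2$.

Every estimator satisfies $|\hat\Delta-1/2|+|\hat\Delta+1/2|\ge1$. Integrating against the minimum of the two sample distributions shows that its two risks sum to at least $1/2$. One of them is at least $1/4$. $\square$
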